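# Energy-Conserving Page Curve for Local-Operator Entanglement from Eigenstate Thermalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time local-operator entanglement (LOE) of a Hamiltonian spin chain, including its constant term. We assume aperiodic dynamics, a non-resonant spectrum, and a quantitative form of the standard eigenstate thermalization hypothesis (ETH) that involves no phases or higher correlations of matrix elements. For a fraction $0<f<1/2$ of the chain, the von Neumann LOE is $(1-w)\log D_A^2+\frac12\log(1-f^2)+o(1)$, where $w$ is the weight of the operator along the Hamiltonian. At the half-chain cut, if the mean eigenstate purity also vanishes, Page's constant $1/2$ is replaced by a universal constant larger than $0.596$. The same formulas hold with no ETH assumption, with high probability, for any aperiodic translation-invariant ring randomized within energy shells of arbitrarily small fixed width. For any such ring with non-degenerate gaps and no randomization, the first formula bounds the time average from above. At finite temperature, under thermal ETH assumptions, the half-chain Page correction of an open chain is $-\sqrt{\mathcal C/\pi}$, with $\mathcal C$ the heat capacity.

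*Introduction.—* The Heisenberg picture has its own notion of many-body chaos: a local operator eventually becomes too complex to store as a tensor network. The usual measure of this is the *local-operator entanglement* (LOE) [1]. An operator on a $D$-dimensional Hilbert space defines the state

$$|O(t)\rangle\!\rangle=(e^{iHt}Oe^{-iHt}\otimes\mathbb 1)\,D^{-1/2}\sum_x|xx\rangle, \tag{1}$$

and the LOE $S^{(k)}_A$ is its $k$-Rényi entanglement entropy across a spatial cut $A|B$.

Dowling and Pappalardi [2] showed that for traceless operators under Haar random dynamics, the LOE follows the Page curve [3] of the doubled space. At the half-chain cut it equals $\log D-\frac12$, and higher free cumulants enter only exponentially small corrections. Treating energy eigenvectors as Haar random, they argued that the long-time LOE of a chaotic Hamiltonian is likewise fixed by the standard ETH [4], without the full ETH [5]. Correr, Goold and Cattaneo [6] obtained a $2$-Rényi volume law from a similar replacement.

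Haar random eigenvectors, however, erase the locality of the energy. Ref. [2] therefore left three questions open. How do locality and conservation laws change the saturation value? Does it depend on the entanglement of eigenstates as well as on the ETH? Does the Page correction depend on the heat capacity at finite temperature?

Here we answer these questions without replacing the eigenvectors. For an aperiodic, non-resonant chain obeying the standard ETH in the form given below, and a fraction $0<f<1/2$ of its sites, we prove

$$\overline{S^{(1)}_A}=(1-w)\log D_A^2+\tfrac12\log(1-f^2)+o(1),\qquad w=\frac{\langle OH\rangle^2}{\langle H^2\rangle}. \tag{2}$$

The overline is the infinite-time average and $\langle\cdot\rangle$ is the normalized trace.

Equation (2) confirms that the standard ETH suffices, and it needs no assumption on eigenstate entanglement. The resulting curve is nevertheless not the Haar one. The logarithm is a universal deficit. Moreover, $w$ is generally of order $1/N$ for $N$ sites, so $w\log D_A^2$ is an operator-dependent term of order one.

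*Setting and Eigenstate Thermalization.—* Consider $N$ sites of dimension $q$, with

$$H=\sum_{x=1}^{N-1}h_{x,x+1}+h'_{N,1}, \tag{3}$$

where $h,h'$ are fixed traceless Hermitian operators. This covers open chains with boundary fields, and translation-invariant rings ($h'=h$). We call $H$ *aperiodic* if there is no $t\ne0$ at which the infinite-chain evolution fixes every single-site operator. One decaying autocorrelation function is enough for this.

Let $O$ be a fixed Hermitian operator on boundedly many consecutive sites, with $\langle O\rangle=0$ and $\langle O^2\rangle=1$. Let $A=\{1,\dots,N_A\}$ with $N_A\le N/2$. As $N\to\infty$ we suppose

$$N_A/N\to f\in(0,\tfrac12],\qquad D_A^2/D_B^2\to c\in[0,1].$$

Thus $c>0$ only if the cut is within a bounded distance of the center. Write $E_i,|i\rangle$ for the eigenpairs, $O_{ij}=\langle i|O|j\rangle$, and $\zeta=\langle OH\rangle/\langle H^2\rangle$. Our hypotheses are as follows.

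- **(H0) Non-resonance.** Two sums of equally many energies coincide only if their indices agree up to a permutation.
- **(H1) Diagonal ETH.** $D^{-1}\sum_i|O_{ii}-\zeta E_i|^2=o(1/N)$.
- **(H2) Off-diagonal ETH.** There is a set $W$ containing all but $o(D/N)$ eigenstates with the following property. Put $\tilde O_{ij}=O_{ij}$ for distinct $i,j\in W$, and $\tilde O_{ij}=0$ otherwise. Then $\max|\tilde O_{ij}|\to0$, and $|\tilde O_{ij}|^2=F_{ij}+Z_{ij}$ with $F_{ij}\ge0$ and operator norm $\|Z\|=o(D^{-1/4})$.
- **(H3) Regular envelope.** For some $\alpha\in(0,1]$, the sum $D^{-1}\sum_{ij}F_{ij}(DF_{ij}/\sqrt N)^\alpha$ is bounded. For each $\epsilon>0$ there is $\delta>0$ such that, for large $N$, $D^{-1}\sum_{ij}|F_{ij}-F'_{ij}|\le\epsilon$ for some $F'\ge0$ depending only on $\lfloor E_i/\delta\rfloor$ and $\lfloor E_j/\delta\rfloor$.
- **(H4) Only when $c>0$.** The mean purity $\mathcal P=D^{-1}\sum_{i\in W}\operatorname{tr}[(\operatorname{tr}_B|i\rangle\langle i|)^2]$ tends to zero.

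Condition (H0) is the one used in Ref. [2]. It is generic among local Hamiltonians with site-dependent couplings [7].

Conditions (H1)–(H3) are deterministic versions of the ansatz $O_{ij}=O(E)\delta_{ij}+e^{-S(E)/2}f_O(E,\omega)R_{ij}$, with $F=e^{-S}|f_O|^2$. They are weaker than what the ansatz predicts, which is $O(N^{-2})$ in (H1) and $\|Z\|=D^{-1/2+o(1)}$ in (H2). Condition (H3) allows a diffusive singularity $|f_O|^2\sim|\omega|^{-1/2}$.

*Operator Page Curve.—* The rescaled Schmidt spectrum converges to a universal random variable $\lambda\ge0$ of mean one. Let $g_v$ be the centered Gaussian density of variance $v$.

If $c=0$, take $a,a'$ independent with density $g_f$. Then $\lambda$ is the density, relative to their law, of a centered Gaussian pair with variances $f$ and covariance $f^2$, evaluated at $(a,a')$.

If $c>0$, then $\lambda=\sqrt2\,e^{-u^2/2}\xi$, where $u$ is standard Gaussian and $\xi$ is independent of it. To define $\xi$, let $V$ be the integral operator on $g_1(s)ds$ with kernel $V(s,s')=2^{-1/2}e^{(s+s')^2/8}$. For $z>0$, the unique positive solution of the following Dyson equation fixes the law of $\xi$:

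$$\frac1m=z+V\tilde m,\qquad \frac1{\tilde m}=z+cVm,\qquad \mathbb E\frac z{z^2+\xi}=\int m\,g_1 . \tag{4}$$

The kernel $V\equiv1$ would give the Marchenko–Pastur law behind the usual Page curve.

**Theorem 1.** *Let $H$ be aperiodic and assume (H0)–(H4). Then, with $o(1)$ understood in probability over the infinite-time distribution,*

$$S^{(1)}_A=(1-w)\log D_A^2-\mathbb E[\lambda\log\lambda]+o(1), \tag{5}$$

$$S^{(k)}_A=\log D_A^2+\frac{\log\mathbb E[\lambda^k]}{1-k}+o(1)\qquad(0<k<1). \tag{6}$$

*Equation (5) also holds for the time average. If $\liminf Nw>0$, then also*

$$S^{(k)}_A=\frac{\log\!\big[w^k\big(f^k+(1-f)^k\big)\big]}{1-k}+o(1)\qquad(1<k<\infty). \tag{7}$$

*For $c=0$, Eq. (5) is Eq. (2). At the half-chain cut,*

$$\mathbb E[\lambda\log\lambda]=\tfrac12\log2-\tfrac14+\mathbb E[\xi\log\xi]\ \ge\ \tfrac12\log2+\tfrac14>0.596 . \tag{8}$$

The two corrections in Eq. (2) have simple origins. The two copies of the system in Eq. (1) carry nearly the same total energy. Their energies inside $A$ therefore have correlation coefficient $f$, and mutual information $-\frac12\log(1-f^2)$. In addition, a weight $w$ of the operator stays proportional to $H$ and never becomes entangled.

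The proof has three steps. Locality determines the partial traces of thin energy shells (App. A). With the ETH, these fix the covariance of $O(t)$ over time (App. B). A tensor-network estimate then shows that only non-crossing pairings survive the time average, whatever the phases of $O_{ij}$ (App. C). Appendices D and E extract the spectrum and the entropies.

*Results without the ETH.—* The curve is realized arbitrarily close to any aperiodic ring. Following von Neumann [8], fix $\delta>0$. In each spectral subspace of $H$ with energies in $[\nu\delta,(\nu+1)\delta)$, $\nu\in\mathbb Z$, choose a Haar random basis and independent uniform energies in that interval. The resulting Hamiltonian $H^\delta$ obeys $\|H^\delta-H\|\le\delta$.

**Theorem 2.** *Let $H$ be any aperiodic translation-invariant ring, and fix $\delta>0$. For evolution under $H^\delta$, the conclusions of Theorem 1 hold in probability over $H^\delta$, with $w$ computed from $H$.*

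For strictly local rings, the curve is an upper bound.

**Theorem 3.** *Let $H$ be a translation-invariant ring whose energies $E_i$ are distinct and whose gaps $E_i-E_j$, $i\ne j$, are distinct. Then for every $f\in(0,\frac12]$,*

$$\overline{S^{(1)}_A}\le(1-w)\log D_A^2+\tfrac12\log(1-f^2)+o(1).$$

*Finite Temperature.—* Fix $\beta\neq0$. Let $\rho\propto e^{-\beta H}$ be the Gibbs state, with eigenvalues $\rho_i$, entropy $S_\beta$ and heat capacity $\mathcal C=\beta^2\operatorname{Var}_\rho H$. We define the thermal LOE as the operator entanglement of $O_\beta(t)=\rho^{1/4}O(t)\rho^{1/4}$. Here $O$ is local, Hermitian, uniformly bounded, and normalized by $\operatorname{tr}O_\beta^2=1$. Let $H_A,H_B$ be the sums of the terms $h$ inside $A,B$.

**Theorem 4.** *Let $H$ be an open chain obeying (H0), and let $N_A=N/2$. Assume:*

- *(T1) $\sum_i\rho_i|O_{ii}|^2=o(N^{-1/2})$.*
- *(T2) $|O_{ij}|^2\le e^{o(\sqrt N)}\sqrt{\rho_i\rho_j}$ for all distinct $i,j$ in a set $W$ with $\sum_{i\notin W}\rho_i=o(N^{-1/2})$.*
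- *(T3) $\sum_i\rho_i\big|\langle i|e^{i\tau\beta(H_A-H_B)/\sqrt N}|i\rangle-e^{-\tau^2\mathcal C/2N}\big|\to0$ for each real $\tau$.*

*Then the thermal LOE satisfies*

$$\overline{S^{(1)}_A}=S_\beta-\sqrt{\mathcal C/\pi}+o(\sqrt N). \tag{9}$$

Conditions (T1) and (T2) are crude forms of the ETH for an operator with its thermal mean subtracted. Condition (T3) is the diagonal ETH for the energy imbalance between the two halves.

*Discussion.—* Energy conservation is known to modify the Page curve of states. It produces constant deficits at infinite temperature [9], and the half-chain correction $-\sqrt{\mathcal C/2\pi}$ at finite temperature [10]. Equation (9) is the latter correction for a doubled system. Equation (2) is not the state formula, because the relevant constraint correlates the two copies.

Related effects have been found for the entanglement of the evolution operator [11]. The logarithmic scaling in Eq. (7) was pointed out by Jacoby and Gopalakrishnan [12], and Eq. (7) adds the exact asymptotics. It shows that the $2$-Rényi volume law of Refs. [2,6] does not extend to operators that overlap with the energy.

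Theorems 1 and 4 are conditional: we do not verify their hypotheses for any strictly local Hamiltonian. The Hamiltonians of Theorem 2 are close to local ones but are not local. On a translation-invariant ring the envelope $F$ should also depend on momenta, so Theorem 1 is intended for chains whose boundary term breaks the spatial symmetries.

*Outlook.—* Our results say nothing about the time needed to reach the curve. Diffusion suggests that $w$ should be replaced at finite times by a weight of order $t^{-1/2}$, which would delay saturation to within a constant until $t\sim N^2$. It would also be useful to include further conserved charges, and to find the constant term at finite temperature.

## Supplemental Material

**Conventions.** We write $\|\cdot\|_p$ for Schatten norms, $\|Y\|_{\rm av}=\langle Y^\dagger Y\rangle^{1/2}$, and $*$ for entrywise conjugation. Constants $C,c_0>0$ do not depend on $N$. Set $n=D_A^2$ and $\Gamma=\langle H^2\rangle^{1/2}\asymp\sqrt N$. A hat denotes division by $\Gamma$. We use $\|H-H_A-H_B\|\le C$ and the central limit theorem [13]: in the normalized trace, $\hat H_A,\hat H_B,\hat H$ have limiting densities $g_f,g_{1-f},g_1$.

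Let $\Psi_i$ be the $D_A\times D_B$ coefficient matrix of $|i\rangle$. The matrices $\Phi_{ij}=\Psi_i\otimes\Psi_j^*$ are orthonormal. The Schmidt weights of $O(t)$ are the squared singular values of

$$X=D^{-1/2}\sum_{ij}O(t)_{ij}\Phi_{ij}=M+Q+R,\qquad M=D^{-1/2}\sum_{ij}z_iz_j^*\tilde O_{ij}\Phi_{ij},$$

where $z_i=e^{iE_it}$ and $Q$ is the coefficient matrix of $\zeta H$. The matrix $Q$ has rank at most $r_0=2q^2+2$, and $\|Q\|_2^2=w=O(1/N)$. By (H1) and (H2), $\|R\|_2^2=o(1/N)$ uniformly in $t$. By (H0), time averages equal averages over independent uniform phases $z_i$.

Appendices B–E also cover evolution under $H^\delta$, provided (H3) holds with that same $\delta$. In that case $E_i,|i\rangle$ are the eigenpairs of $H^\delta$, while $H$ still denotes Eq. (3).

### A. Partial Traces of Energy Shells

Let $T(Y)=\operatorname{tr}_BY/D_B$. Let $P_\nu$ be the spectral projector of $H$ on $[\nu\delta,(\nu+1)\delta)$, with rank $d_\nu$, and put $x_\nu=\nu\delta/\Gamma$.

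**Lemma 1.** *For aperiodic $H$ and fixed $t_0,\delta$,*

$$\|T(e^{itH})\|_{\rm av}\le e^{-c_0Nt^2}+CN^{-2}\qquad(|t|\le t_0), \tag{A1}$$

$$\sup_\nu\big\|(\Gamma/\delta)\,T(P_\nu)-g_{1-f}(x_\nu-\hat H_A)\big\|_{\rm av}\to0. \tag{A2}$$

*The same holds with $A\leftrightarrow B$ and $f\leftrightarrow1-f$.*

*Proof.* Let $S\subset B$. Averaging $UYU^\dagger$ over products $U=\prod_{x\in S}U_x$ of generalized Pauli operators projects $Y$ orthogonally onto the operators that are trivial on $S$. Hence $\|T(e^{itH})\|_{\rm av}^2\le\operatorname{avg}_U\langle U(-t)U^\dagger\rangle$.

Choose $|S|\ge c_0N/\ell$ sites whose $\ell$-neighborhoods are disjoint and lie in $B$. Replace $U_x(-t)$ by its evolution $U_x^{(\ell)}(-t)$ under the terms in its neighborhood. The Lieb–Robinson bound [14] limits the error to $C(C|t|)^\ell/\ell!$ per site. The average then factorizes:

$$\|T(e^{itH})\|_{\rm av}^2\le(1-\epsilon_\ell(t))^{|S|}+CN\frac{(C|t|)^\ell}{\ell!},\qquad \epsilon_\ell(t)=\tfrac12\operatorname{avg}\|U_x^{(\ell)}(-t)-U_x\|_{\rm av}^2\in[0,1].$$

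There is an $\ell_0$ such that $\epsilon_\ell(t)\ge c_0t^2$ for $\ell\ge\ell_0$ and $|t|\le t_0$. For small $t$ this follows by Taylor expansion, since some $U_x$ fails to commute with $H$. For the remaining $t$ it follows from aperiodicity, compactness and uniform convergence in $\ell$. Taking $\ell=\max(\ell_0,20)$ for $|t|\le N^{-1/4}$, and $\ell=\lceil N^{1/4}\rceil$ otherwise, gives (A1).

For fixed $\tau$, the central limit theorem gives $\|T(e^{i\tau\hat H})-e^{i\tau\hat H_A}e^{-(1-f)\tau^2/2}\|\to0$. Let $\varphi$ be integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence, justified by (A1), give

$$\sup_\nu\Big\|\Gamma\,T\big(\varphi(H-\nu\delta)\big)-\Big(\int\varphi\Big)g_{1-f}(x_\nu-\hat H_A)\Big\|_{\rm av}\to0.$$

There are such functions with $\varphi_-\le1_{[0,\delta)}\le\varphi_+$ and $\int(\varphi_+-\varphi_-)$ arbitrarily small [15]. Since $T$ is positive and $0\le Y\le Y'$ implies $\|Y\|_{\rm av}\le\|Y'\|_{\rm av}$, (A2) follows. ∎

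Taking the trace of (A2) gives $\Gamma d_\nu/(\delta D)-g_1(x_\nu)\to0$ uniformly in $\nu$.

### B. Covariance of the Evolved Operator

With $p_{ij}=|\tilde O_{ij}|^2/D$, define

$$\eta(Y)=\overline{MYM^\dagger}=\sum_{ij}p_{ij}\Phi_{ij}Y\Phi_{ij}^\dagger,\qquad\tilde\eta(Y)=\overline{M^\dagger YM}.$$

The energies of the two copies are $a=\hat H_A\otimes1$ and $a'=1\otimes\hat H_A^*$ on the row space. On the column space they are $b=\hat H_B^*\otimes1$ and $b'=1\otimes\hat H_B$. For functions of two real variables, set

$$(\mathcal K\psi)(a,a')=\int\frac{g_{1-f}(x-a)\,g_{1-f}(x-a')}{g_1(x)}\,\psi(x-a,x-a')\,dx .$$

**Lemma 2.** *(i) For $\Lambda\ge1$ and $L>0$,*

$$\operatorname{tr}\big[\eta(1)\,1_{n\eta(1)>L}\big]\le C\Lambda^{-\alpha}+C\Lambda^2L^{-1/2},$$

$$\operatorname{tr}\big[\tilde\eta(1)\,1_{n\tilde\eta(1)>L}\big]\le C\Lambda^{-\alpha}+C\Lambda^2(D_A/D_B)^{1/2}L^{-1/2}.$$

*(ii) Let $\chi\ge0$ be continuous with compact support. Let $\psi$ be continuous with compact support, or $\psi=1$. Then, with $\chi=\chi(a,a')$,*

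$$\big\|\chi^{1/2}\eta(\psi(b,b'))\chi^{1/2}-n^{-1}(\chi\mathcal K\psi)(a,a')\big\|_1\to0 .$$

*If $c>0$, the same holds for $\tilde\eta$, with $(a,a')\leftrightarrow(b,b')$ and $c\mathcal K$ in place of $\mathcal K$.*

*Proof.* We first bound the contribution $\eta_Z$ of $Z$. Let $\|Y_1\|,\|Y_2\|\le1$. Let $\mathcal U$ and $\mathcal U'$ have as columns the vectorizations of $\Psi_iY_1\Psi_i^\dagger$ and $\Psi_j^*Y_2\Psi_j^T$. Then $\|\mathcal U'\|_2\le\sqrt D$. Also $\|\mathcal U\|\le\sqrt{D_B}$, because $\|\operatorname{tr}_BY\|_2\le\sqrt{D_B}\|Y\|_2$. Therefore

$$\|\eta_Z(Y_1\otimes Y_2)\|_2=D^{-1}\|\mathcal UZ\mathcal U'^T\|_2\le\|Z\|D_A^{-1/2}=o(D_A^{-1}). \tag{B1}$$

For $\tilde\eta$ the bound is $\|Z\|D_B^{-1/2}$. No property of the eigenvectors other than orthonormality has been used.

(i) Since $\|[H,O]\|\le C$ and the kernel $(E_i-E_j)^2$ has rank at most three,

$$D^{-1}\sum F_{ij}(E_i-E_j)^2\le C+CN^2\|Z\|\le C.$$

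Together with (H3), this shows that the entries with $DF_{ij}>\Lambda\sqrt N$ or $|E_i-E_j|>\Lambda$ contribute trace at most $C\Lambda^{-\alpha}$ to $\eta(1)$. The remaining entries of $F$ contribute a positive matrix bounded by

$$\frac{\Lambda\sqrt N}{n}(T\otimes T)\big[1_{|H\otimes1-1\otimes H^*|\le\Lambda'}\big].$$

Here $\Lambda'=\Lambda$ for evolution under $H$, and $\Lambda'=\Lambda+2\delta$ for $H^\delta$. Bound the indicator of $|\omega|\le\Lambda'$ by $2\sin^2(\omega/\Lambda')/(\omega/\Lambda')^2$. Its Fourier transform is $O(\Lambda)$ and is supported in $|t|\le2$. By (A1), this matrix has Hilbert–Schmidt norm at most

$$\frac{C\Lambda^2\sqrt N}{D_A}\int_{-2}^2\|T(e^{itH})\|^2_{\rm av}\,dt\le\frac{C\Lambda^2}{D_A}.$$

The projector $1_{n\eta(1)>L}$ has rank at most $n/L$. Cauchy–Schwarz and (B1) now give the first inequality. The second follows in the same way, with Hilbert–Schmidt norms $C\Lambda^2/D_B$ and $\|Z\|D_B^{-1/2}$.

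(ii) By uniform approximation, it suffices to take $\psi=\psi_1\otimes\psi_2$, with real smooth compactly supported factors or with $\psi_1=\psi_2=1$. By (B1), dropping $Z$ costs $o(1)$ in trace norm. Replacing $F$ by $F'$ costs $O(\epsilon)$. What remains is

$$\sum_{\nu\nu'}p_{\nu\nu'}\,\theta_{1,\nu}\otimes\theta_{2,\nu'}^*,\qquad\theta_{l,\nu}=\frac{\operatorname{tr}_B[\psi_l(\hat H_B)P_\nu]}{d_\nu},\qquad p_{\nu\nu'}=\frac{F'_{\nu\nu'}d_\nu d_{\nu'}}D .$$

We have $\|(e^{i\tau\hat H_B}-e^{i\tau(x_\nu-\hat H_A)})P_\nu\|\le C|\tau|/\Gamma$. Fourier inversion and (A2) therefore give, uniformly for bounded $x_\nu$,

$$\big\|\theta_{l,\nu}-D_A^{-1}k_l(x_\nu,\hat H_A)\big\|_1\to0,\qquad k_l(x,a)=\psi_l(x-a)\frac{g_{1-f}(x-a)}{g_1(x)}.$$

Since $f>0$, the function $k_l$ is bounded and uniformly continuous for $a$ in a compact set.

It remains to identify the weights. The measure $D^{-1}\sum F_{ij}\delta_{(\hat E_i,\hat E_j)}$ has Fourier transform

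$$\langle e^{i\tau\hat H}Oe^{i\tau'\hat H}O\rangle+o(1)\to e^{-(\tau+\tau')^2/2}.$$

To obtain the limit, delete the boundedly many terms of $H$ that touch $O$. So this measure converges weakly to the law of $(x,x)$, with $x$ standard Gaussian. The measure $\sum p_{\nu\nu'}\delta_{(x_\nu,x_{\nu'})}$ differs from it by displacements $O(1/\Gamma)$ and by $\epsilon$ in total variation. Finally, $\int g_1(x)k_1(x,a)k_2(x,a')dx=\mathcal K\psi$. Let $N\to\infty$ and then $\epsilon\to0$. The proof for $\tilde\eta$ is the same, because $D_B\asymp D_A$ when $c>0$. ∎

### C. Dominance of Non-Crossing Pairings

The estimates here use Buchholz's method of bounding a contraction by a product of operator norms [16]. The norms involved are the flattenings used in Refs. [17].

Let $A_{ij}$ be matrices with $A_{ii}=0$ and $\|A\|_2^2:=\sum\|A_{ij}\|_2^2\le1$. Put $M_A=\sum z_iz_j^*A_{ij}$, and define:

- $\sigma^2$, the larger of $\|\sum A_{ij}A_{ij}^\dagger\|$ and $\|\sum A_{ij}^\dagger A_{ij}\|$;
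- $\mu$, the larger of the norms of the block matrices $[A_{ij}]_{ij}$ and $[A_{ji}]_{ij}$;
- $v=\sup\{\|\sum\gamma_{ij}A_{ij}\|_2:\sum|\gamma_{ij}|^2=1\}$.

**Lemma 3.** *For $r\ge2$, $\overline{\operatorname{tr}(M_AM_A^\dagger)^r}$ is a linear combination of tensor networks, with number and coefficients depending only on $r$. Each network is bounded by $\max(\sigma,\mu)^{2r-2}$. The non-crossing Wick pairings of the $2r$ factors have coefficient one. Every other network is bounded by $\mu\max(\sigma,\mu)^{2r-3}$ or by $v^2\max(\sigma,v)^{2r-4}$.*

*Proof.* Each factor is a vertex on a cycle, with two matrix legs and two phase legs. The classical moment–cumulant formula gives a sum over partitions of the phase legs, with one freely summed index per block. Each block contains equally many $z$ and $z^*$, and a pair has cumulant one. A block containing both phase legs of one vertex gives zero.

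Order the vertices in any way. Call a leg *outgoing* if its vertex is the first to carry its index, *incoming* if it is the last, and *passing* otherwise. The network is then a product of linear maps, one per vertex. Each maps incoming to outgoing legs and is block diagonal in the passing legs. Its norm is at most that of $A$ flattened from incoming to outgoing legs. Each passing leg may be placed on either side, since every block is a submatrix of the resulting flattening. The first and last vertices contribute at most $\|A\|_2\le1$.

Take the order along the cycle, from any starting point. Every other vertex then has one incoming and one outgoing matrix leg. It contributes at most $\sigma$ if its phase legs are on the same side, and at most $\mu$ otherwise. This proves the general bound.

A block with more than two legs has a passing leg, which we place so as to obtain a factor $\mu$. Now suppose all blocks are pairs, and some vertex is joined to two different vertices. Start at one of those two, and go around the cycle in the direction that meets the given vertex before the other. This again gives a factor $\mu$.

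In the remaining networks the vertices are matched by double edges, which we call chords. These are the Wick pairings. Suppose two chords $(e,e')$ and $(o,o')$ cross, so the cyclic order is $e,o,e',o'$. Use the following order:

1. Take $e$, then $e'$.
2. Take the arc containing $o$, moving inward from both ends and finishing at $o$.
3. Take the other arc in the same way, finishing at $o'$.

Every vertex except $e$ and $o'$ has both incoming and outgoing legs, so it contributes at most $\max(\sigma,v)$. At $e'$ and at $o$, the chord is opposite to both matrix legs. Each of these contributes at most $v$. ∎

**Lemma 4.** *Let $\Xi_A,\Xi_B$ be contractions with $n\|\Xi_A\eta(1)\Xi_A^\dagger\|\le L$ and $n\|\Xi_B^\dagger\tilde\eta(1)\Xi_B\|\le L$, for some $L\ge1$. Let $M_\circ=\Xi_AM\Xi_B$, with covariance maps $\eta_\circ,\tilde\eta_\circ$. Define $G_0=1$, $\tilde G_0=1$ and*

$$G_r=\sum_{l<r}n\eta_\circ(\tilde G_l)\,G_{r-1-l},\qquad\tilde G_r=\sum_{l<r}n\tilde\eta_\circ(G_l)\,\tilde G_{r-1-l}. \tag{C1}$$

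*Then $\mathcal M_r=n^{-1}\operatorname{tr}(nM_\circ M_\circ^\dagger)^r$ satisfies $\overline{\mathcal M_r}\le C_rL^{r-1}$. For fixed $r$ and $L$, $\mathcal M_r-n^{-1}\operatorname{tr}G_r\to0$ in mean square.*

*Proof.* Apply Lemma 3 to $A_{ij}=D^{-1/2}\tilde O_{ij}\Xi_A\Phi_{ij}\Xi_B$; the mean for $r=1$ is exact. We have $\sigma^2\le L/n$ and $v\le\max|\tilde O_{ij}|/\sqrt D$. The block matrix factorizes:

$$[\tilde O_{ij}\Phi_{ij}]_{ij}=\operatorname{diag}_i(\Psi_i\otimes1)\,(\tilde O\otimes1)\,\operatorname{diag}_j(1\otimes\Psi_j^*).$$

Its transposed arrangement factorizes similarly. Hence $\mu\le2\|O\|\max_i\|\Psi_i\|^2/\sqrt D$. Since $n\le D$, the bound on $\overline{\mathcal M_r}$ follows. The non-crossing pairings sum to $n^{-1}\operatorname{tr}G_r$. The crossing ones contribute $o(1)$, because $\sqrt n\,v\to0$. If $c=0$, then $\sqrt n\,\mu\to0$ as well, so all other networks vanish.

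If $c>0$, delete from each $\Psi_i$ the squared singular values above $\theta=\mathcal P^{1/3}$, and call the resulting family $A'$. It still obeys $\sigma^2\le L/n$, and now $\sqrt n\,\mu\le C\theta$. Moreover $\|A-A'\|_2^2\le C\mathcal P/\theta=C\theta^2$. In any network, replace $A$ by $A'$ one vertex at a time, starting the cyclic order at the changed vertex. This alters its contribution to $\overline{\mathcal M_r}$ by $O(\theta)$. So the networks that carry a factor $\mu$ again vanish, by (H4).

Finally, $M_\circ$ is Lipschitz in the angles of the $z_i$, with Hilbert–Schmidt constant $2\|O\|/\sqrt D$. The Poincaré inequality on the torus gives $\operatorname{Var}\mathcal M_r\le C_r\overline{\mathcal M_{2r-1}}/D\to0$. ∎

### D. Asymptotic Schmidt Spectrum

Let $\lambda_j(Y)$ be the $n$ eigenvalues of $nYY^\dagger$. We prove two facts.

**(D1)** For some $\alpha'>0$ and all $y\ge1$, $\ \overline{n^{-1}\sum_j\lambda_j(M)1_{\lambda_j(M)>y}}\le Cy^{-\alpha'}$.

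**(D2)** The empirical law of $\sqrt{\lambda_j(M)}$ converges in probability to the law of $\sqrt\lambda$, in the quadratic Wasserstein distance.

By Mirsky's inequality, the Wasserstein distance between two such empirical laws is at most the Hilbert–Schmidt distance between the matrices.

*Proof of (D1).* Take $\Xi_A=1_{n\eta(1)\le L}$ and $\Xi_B=1_{n\tilde\eta(1)\le L}$. Lemma 2(i) with $\Lambda=L^{1/8}$ gives $\overline{\|M-M_\circ\|_2^2}\le CL^{-\alpha/8}$, and Lemma 4 gives $\overline{\mathcal M_2}\le CL$. The quantity $n^{-1}\sum_j(\sqrt{\lambda_j(M)}-\sqrt y)_+^2$ is the squared distance from $M$ to the set $\{\|Y\|^2\le y/n\}$. Its average is therefore at most $CL^{-\alpha/8}+CL/y$. Take $L=\sqrt y$, and use $\lambda1_{\lambda>4y}\le4(\sqrt\lambda-\sqrt y)_+^2$. ∎

*Proof of (D2).* Let $\chi(a,a')=\chi_1(a+a')\chi_1(a-a')$, where $0\le\chi_1\le1$ is even, continuous and compactly supported. Since $\sum_jp_{ij}\le\|O\|^2/D$, Chebyshev's inequality shows that multiplying $M$ by $\chi^{1/2}$ on either side changes it little in mean square. This error vanishes uniformly in $N$ as $\chi_1\uparrow1$.

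Fix $L\ge1$ with $L>2\sup\chi\mathcal K1$. Put $Y=n\chi^{1/2}\eta(1)\chi^{1/2}$ and $\Xi_A=1_{Y\le L}\chi^{1/2}$. The projector removes only weight $o(1)$. Indeed, Lemma 2(ii) gives

$$n^{-1}\operatorname{tr}Y1_{Y>L}\le o(1)+\frac{L}{2n}\operatorname{tr}1_{Y>L}\le o(1)+\frac1{2n}\operatorname{tr}Y1_{Y>L}.$$

A change of size $o(1)$ in $\|A\|_2$ changes the covariance maps by $o(1)$ in trace norm on bounded arguments.

*Case $c=0$.* Take $\Xi_B=1_{n\tilde\eta(1)\le L'}$ with $L'=(D_A/D_B)^{1/2}\to0$. By Lemma 2(i), with $\Lambda\to\infty$ slowly, this also removes only weight $o(1)$. Now $\|\tilde G_r\|\to0$ for $r\ge1$. So $G_r$ approaches $(\chi\mathcal K1)^r(a,a')$ in normalized trace norm.

The function $g_f(a)g_{1-f}(x-a)/g_1(x)$ is the Gaussian density in $a$ with mean $fx$ and variance $f(1-f)$. Hence $\mathcal K1$ is the density ratio that defines $\lambda$.

*Case $c>0$.* Construct $\Xi_B$ in the same way as $\Xi_A$. The maps $n\eta_\circ$ and $n\tilde\eta_\circ$ are bounded both in operator norm and in normalized trace norm. By induction, Lemma 2(ii) shows that $G_r$ and $\tilde G_r$ approach bounded continuous functions of the energies. These functions solve (C1) with the maps $\chi\mathcal K\chi$ and $c\chi\mathcal K\chi$.

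The variables $s=a+a'$ and $u=a-a'$ are asymptotically independent standard Gaussians. The substitution $s'=2x-s$ gives

$$(\mathcal K\psi)(s,u)=\sqrt2\,e^{-u^2/2}\int V(s,s')\,\psi(s',-u)\,g_1(s')\,ds'.$$

The limiting moments are therefore those of $\sqrt2\,\chi_1(u)^2e^{-u^2/2}\,\xi_\chi$. Here $\xi_\chi$ has the limiting law of a Gram matrix with the bounded variance profile $\chi_1V\chi_1$. This law has compact support and is determined by Eq. (4) with that kernel [18].

In both cases, Lemma 4 proves (D2) for the truncated matrix. Since the truncation error is uniformly small, the limiting laws converge in Wasserstein distance as $\chi_1\uparrow1$. For $c=0$ their limit is the law of $\lambda$, by monotone convergence.

For $c>0$, the truncated solutions of Eq. (4) are bounded by $1/z$. Take weak-$*$ limits along a subsequence. Since $V(s,\cdot)$ is integrable, the equations upgrade this to pointwise convergence, and the limit solves Eq. (4). To see uniqueness, define

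$$J_z=\int(zm-\log m-1)g_1+\frac1c\int(z\tilde m-\log\tilde m-1)g_1+\int m\,(V\tilde m)\,g_1 .$$

This functional is strictly convex in $(\log m,\log\tilde m)$. Any positive solution has logarithms bounded by $C(1+s^2)$ and is a critical point of $J_z$. It is therefore the unique minimizer. ∎

### E. Entropies and Proof of Theorem 1

Since $\|Q+R\|_2\to0$, (D2) also holds for $X$. This proves Eq. (6). By (D1) with $y=\sqrt n$, the average $\overline{\|M\|^2}$ is exponentially small in $N$.

For $k>1$ it follows that $\|M\|_{2k}+\|R\|_{2k}=o(N^{-1/2})$ in probability. Up to $O(1/N)$ in Hilbert–Schmidt norm, $Q$ represents $\zeta(H_A+H_B)$. This operator has the two Schmidt weights $wf(1+o(1))$ and $w(1-f)(1+o(1))$. Equation (7) follows.

For $k=1$ and $L\ge1$, write

$$\log n-S_A^{(1)}=\frac1n\sum_j\lambda_j(X)\log\min(\lambda_j(X),L)+\Omega(X),\qquad\Omega(Y)=\frac1n\sum_j\lambda_j(Y)\log_+\frac{\lambda_j(Y)}L .$$

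The first term is bounded and converges to $\mathbb E[\lambda\log\min(\lambda,L)]$, by (D2). As $L\to\infty$ this tends to $\mathbb E[\lambda\log\lambda]$, which is finite by (D1).

The function $x\mapsto x^2\log_+(x^2/L)$ is convex and increasing on $[0,\infty)$, so $\Omega$ is convex on matrices. For fixed $0<\epsilon<1/2$ and large $N$,

$$\Omega(X)\le\epsilon\,\Omega(M/\epsilon)+\frac{\|Q+R\|_2^2}{1-\epsilon}\log n .$$

By (D1), the first term has average at most $C\epsilon^{-1}(\epsilon^2L)^{-\alpha'}$ once $\epsilon^2L\ge1$. The second is $w\log n+O(\epsilon)+o(1)$.

For a lower bound, the $r_0$ largest Schmidt weights of $X$ sum to at least

$$w'=\big(\sqrt w-\sqrt{r_0}\|M\|-\|R\|_2\big)_+^2 .$$

Jensen's inequality gives $\Omega(X)\ge w'\log(nw'/r_0L)$. Since $N\,\overline{(w-w')}\to0$, this is $w\log n-o(1)$ in mean. Letting $N\to\infty$, then $L\to\infty$, then $\epsilon\to0$ proves Eq. (5) in mean, and hence in probability.

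For $c=0$, $\mathbb E[\lambda\log\lambda]$ is the Gaussian mutual information $-\frac12\log(1-f^2)$. For $c=1$, the integral over $u$ gives the equality in Eq. (8). It remains to show $\mathbb E[\xi\log\xi]\ge\frac12$.

We have $\min J_z=\mathbb E\log(z^2+\xi)$, because both sides have derivative $2\int mg_1$ and equal $2\log z+o(1)$ as $z\to\infty$. The kernel $V$ has Gaussian mean one. So on constant trial functions, $J_z$ agrees with the functional for $V\equiv1$, whose minimizer is constant. Hence

$$\mathbb E\log(1+\xi/y)\le\mathbb E\log(1+\xi_{\rm MP}/y)\qquad(y>0),$$

where $\xi_{\rm MP}$ has the Marchenko–Pastur law. Integrate over $y\in[0,y_0]$ and let $y_0\to\infty$, using

$$\mathbb E\int_0^{y_0}\log(1+\xi/y)\,dy=\log y_0+1-\mathbb E[\xi\log\xi]+o(1).$$

This gives $\mathbb E[\xi\log\xi]\ge\mathbb E[\xi_{\rm MP}\log\xi_{\rm MP}]=\frac12$. ∎

### F. Random Energy Shells: Proof of Theorem 2

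We verify (H0)–(H4) for $H^\delta$, with probability tending to one. Condition (H0) holds almost surely. There are $O(N)$ shells, so the union $W$ of those with $d_\nu\ge D/N^3$ has the required size. Put $q_\nu=d_\nu/D$.

*Condition (H4).* A Haar vector in a shell of $W$ has mean purity at most $(D_A+D_B)/d_\nu$, which is exponentially small.

*Condition (H3).* On each pair of shells in $W$, let $F$ be the common value of $\mathbb E|O_{ij}|^2$ for $i\ne j$. Set $F=0$ elsewhere. Then $F$ is constant on pairs of shells, its row sums are bounded, and $F_{ij}\le C/d_\nu$ for $i$ in shell $\nu$. With $\alpha=1/2$, the sum in (H3) is at most

$$CN^{-1/4}\sum_\nu\sqrt{q_\nu}\le CN^{-1/4}\Big(\sum_\nu q_\nu(1+x_\nu^2)\Big)^{1/2}\Big(\sum_\nu\frac1{1+x_\nu^2}\Big)^{1/2}\le C .$$

*Condition (H2).* A Haar random, $\ell$-Lipschitz function on a product of groups $U(d_\nu)$ deviates from its mean by $y$ with probability at most $2\exp(-c_0y^2\min d_\nu/\ell^2)$ [19]. For index sets $I,I'\subset W$, the function $\sum_{i\in I,j\in I'}|O_{ij}|^2$ has $\ell\le4\|O\|^2\min(|I|,|I'|)^{1/2}$. There are at most $D^{|I|+|I'|}$ pairs of sets of given sizes. By a union bound, all these sums lie within $CN^2\sqrt{|I||I'|/D}$ of their means.

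Any nonnegative unit vector is $x=\int_0^11_{x>y}\,dy$, and

$$\int_0^1|\{x>y\}|^{1/2}dy\le\int_0^1\min(\sqrt D,1/y)\,dy\le CN.$$

So the centered matrix $|O_{ij}|^2-\mathbb E|O_{ij}|^2$ on $W$ has norm at most $CN^4D^{-1/2}$. Removing its diagonal at most doubles the norm, and the diagonal of $F$ is $O(N^3/D)$. Thus $\|Z\|\le CN^4D^{-1/2}$, which also gives $\max|\tilde O_{ij}|\to0$.

*Condition (H1).* Write $\langle\cdot\rangle_\nu$ for the normalized trace on a shell. Each $O_{ii}$ has mean $\langle O\rangle_\nu$ and variance at most $\|O\|^2/d_\nu$. It therefore suffices to show $N\sum_\nu q_\nu\langle O-\zeta H\rangle_\nu^2\to0$.

Let $y=O-N\zeta h$, with $h$ placed next to $O$. This is a bounded local operator with $\langle y\rangle=\langle yH\rangle=0$. Let $Y=N^{-1/2}\sum_xy_x$ be the sum of its translates, so $\langle Y^4\rangle\le C$. By translation invariance, we must show $\sum q_\nu\langle Y\rangle_\nu^2\to0$. Given the fourth-moment bound, it is enough to prove $\sum_\nu|\langle YP_\nu\rangle|\to0$ with the sum restricted to any bounded range of $x_\nu$.

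Write $H=H'+H_y$, where $H_y$ collects the terms that touch $y$. Then $e^{itH}=(1+itH_y+O(t^2))e^{itH'}$. We have $\langle ye^{itH'}\rangle=0$. Also $\langle yH_ye^{itH'}\rangle=O(t)$, because $\langle yH_y\rangle=0$. Combining this with (A1),

$$|\langle Ye^{itH}\rangle|\le C\sqrt N\min\big(t^2,\ e^{-c_0Nt^2}+N^{-2}\big)\qquad(|t|\le t_0).$$

Let $\varphi$ be $1_{[0,\delta)}$ convolved with a fixed Fejér kernel. Then $|\langle Y\varphi(H-\nu\delta)\rangle|\le C(\log N)^3/N$. The sum over the $O(\sqrt N)$ relevant shells tends to zero.

Replacing $\varphi(H-\nu\delta)$ by $P_\nu$ changes that sum by at most $\|Y\|_{\rm av}\|\varepsilon(H)\|_{\rm av}$, where

$$\varepsilon(E)=\sum_\nu|\varphi-1_{[0,\delta)}|(E-\nu\delta)=2\big[1-\varphi(E\bmod\delta)\big].$$

By (A1), the spectrum of $H$ becomes equidistributed modulo $\delta$. Hence $\lim_N\|\varepsilon(H)\|_{\rm av}$ is arbitrarily small for a sufficiently narrow kernel. This proves (H1), and Apps. B–E now apply. ∎

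### G. Upper Bound for Local Rings: Proof of Theorem 3

Let $\omega$ be the time-averaged reduced state of $|O(t)\rangle\!\rangle$ on the doubled region $A$. By concavity, $\overline{S_A^{(1)}}\le S(\omega)$.

Every eigenstate is translation invariant. So the energy-diagonal part $y_d$ of any traceless local $y$ obeys $\langle y_d^2\rangle=O(1/N)$ [13,20]. Applying this to $O^2-1$ gives $\operatorname{tr}\omega a^2\to f$, and similarly for $a'$. The fourth moments are bounded by $\|O\|^2\langle\hat H_A^4\rangle\le C$.

Translation invariance also gives $\langle i|\hat H_A|i\rangle=\frac{N_A-1}N\hat E_i$. Using the non-degenerate gaps and $\langle O_d^4\rangle\to0$,

$$\operatorname{tr}\omega aa'=f^2\langle O\hat HO\hat H\rangle+o(1)\to f^2 .$$

Pass to a subsequence along which the law of $(a,a')$ in $\omega$ converges. The limit has these second moments. Since Gaussians maximize entropy, its relative entropy with respect to $g_f\otimes g_f$ is at least $-\frac12\log(1-f^2)$. By the Donsker–Varadhan formula, for each $\epsilon>0$ there is a bounded continuous $Y=Y(a,a')$ with

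$$n^{-1}\operatorname{tr}e^Y\to1,\qquad\lim\operatorname{tr}\omega Y\ge-\tfrac12\log(1-f^2)-\epsilon .$$

Let $\Pi$ project onto the column space of the coefficient matrix of $H$. Its rank is at most $r_0$. Conservation of $\langle O(t)H\rangle$ gives $\operatorname{tr}\omega\Pi\ge w$. With $y=\log n-\sqrt N$, the Gibbs variational principle and the Golden–Thompson inequality give

$$S(\omega)+\operatorname{tr}\omega Y+yw\le\log\big(\operatorname{tr}e^Y+r_0e^{y+\|Y\|}\big)=\log n+o(1).$$

Since $w\sqrt N\to0$, and $\epsilon$ and the subsequence are arbitrary, the theorem follows. ∎

### H. Finite Temperature: Proof of Theorem 4

Let $K_A=\beta H_A+\log\operatorname{tr}e^{-\beta H_A}$, and define $K_B$ likewise. We use three standard facts about one-dimensional Gibbs states, all uniform in $N$ [21]:

- $\rho\le Ce^{-K_A-K_B}$.
- $O'=\rho^{-1/4}O\rho^{1/4}$ is bounded and quasi-local with exponential tails.
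- Correlations decay faster than any power of the distance.

It follows that $O_\beta(t)^2=\rho^{1/2}O'(t)O'(t)^\dagger\rho^{1/2}\le C\rho$ and $\operatorname{tr}(O_\beta^2H)=\operatorname{tr}(\rho H)+O(1)$. Moreover, $K_A$, $K_B$ and $H$ have thermal variances $O(N)$.

Write the coefficient matrix of $O_\beta(t)$ as $X=M+R$, where $M$ contains the off-diagonal entries within $W$. By (T1), (T2) and $O_\beta^2\le C\rho$, we have $\|R\|_2^2=o(N^{-1/2})$.

Split $X$ into $O(N^4)$ blocks, according to the integer parts $j_A,j_A',j_B,j_B'$ of $K_A$ and $K_B$ on the two copies. For each block put $J=\min(j_A+j_A',\,j_B+j_B')$. The block has rank at most $e^{J+2}$.

*Fourth moment of a block.* We apply Lemma 3 to one block of $M$. By (T2), the weights $\sqrt{\rho_i\rho_j}|O_{ij}|^2$ are at most $e^{o(\sqrt N)}\rho_i\rho_j$. Together with $\rho\le Ce^{-K_A-K_B}$, this gives $\sigma^2\le e^{-J+o(\sqrt N)}$.

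Let $\Psi_i'$ be $\Psi_i$ projected onto $(j_A,j_B)$. Then

$$\|\rho_i^{1/4}\Psi_i'\|^4\le\rho_i\|\Psi_i'\|_2^2\le Ce^{-j_A-j_B}.$$

The factorization in the proof of Lemma 4 gives $\mu^2\le Ce^{-J}$. Hence $\overline{\|M_{\rm block}\|_4^4}\le e^{-J+o(\sqrt N)}$.

*Reduction to $J$.* Let $\Theta(x)$ be the sum of the $\lfloor e^x\rfloor$ largest Schmidt weights of $X$. The $l$-th weight is at most $1/l$, and $\sum_{l\le n}1/l=O(N)$. Therefore

$$S^{(1)}_A=\int_0^\infty(1-\Theta(x))\,dx+O(\log N).$$

Let $\Pr$ be the time-averaged distribution of weight among the blocks of $X$. Choose $\Delta=o(\sqrt N)$ large enough to absorb the errors $o(\sqrt N)$ above and all powers of $N$. The rank bound gives $\overline{\Theta(x)}\ge\Pr(J<x-\Delta)$. Since $\sqrt{\Theta(x)}$ is a norm of $X$,

$$\sqrt{\Theta(x)}\le\|X_{J<x+\Delta}\|_2+e^{x/4}\sum_{J\ge x+\Delta}\|M_{\rm block}\|_4+\|R\|_2 .$$

Thus, for any $\epsilon\in(0,1)$ and uniformly in $x$,

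$$\overline{\Theta(x)}\le(1+\epsilon)\Pr(J<x+\Delta)+\epsilon^{-1}o(N^{-1/2}).$$

Because $O_\beta(t)^2\le C\rho$, the variance of $J$ is $O(N)$. Integrate the last inequality up to $x=\mathbb EJ+y\sqrt N$. Then let $N\to\infty$, $\epsilon\to0$ and $y\to\infty$, in that order. Together with the rank bound, this gives $\overline{S^{(1)}_A}=\mathbb EJ+o(\sqrt N)$.

*Evaluation.* Write $J=\frac12(j_A+j_A'+j_B+j_B')-\frac12|I|$, with $I=j_A+j_A'-j_B-j_B'$. The first term has mean $S_\beta+O(1)$. Up to $O(1)$, $I$ is the sum of $\beta(H_A-H_B)$ over the two copies.

By (H0) and (T1), the time-averaged state is, up to weight $o(1)$, a mixture of the products $|i\rangle\otimes|j\rangle^*$. Its marginal weights are at most $C\rho_i$. By (T3), $I/\sqrt N$ is therefore asymptotically Gaussian with variance $2\mathcal C/N$. Its second moment is bounded, so $\frac12\mathbb E|I|=\sqrt{\mathcal C/\pi}+o(\sqrt N)$. This proves Eq. (9). ∎
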